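# When Hessian eigenvectors hurt: the worst-case number of rounds of SHED and of the damped Newton method

Claude

*Autonomous unpublished manuscript*

## Abstract

SHED is a Newton-type algorithm for federated learning. Its agents share their leading Hessian eigenvectors and replace the rest of the spectrum by a scalar floor. Near the solution, a lower floor gives a better rate. In this work, we determine what happens far from the solution. Let $\kappa$ be the condition number and let $r$ be the floor divided by the strong convexity constant $\mu$. Let $D=L^2\Delta/\mu^3$, where $L$ is the Lipschitz constant of the Hessian and $\Delta$ is the optimality gap. We show that, with bounded Hessian delays, SHED halves the gap within a number of rounds of order
$$r+\min\{\kappa^2/r,\ (\kappa/r)^{3/4}D^{1/4},\ r^{-3/4}D^{7/16}\},$$
and we construct smooth costs showing that every exponent is sharp. On some of them, sharing one eigenvector requires $\Omega(\kappa^2)$ rounds, while sharing none requires $O(\kappa)$. We also determine, up to constant factors, the worst-case length of the damped phase of Newton's method with backtracking. With no restriction on $\kappa$ it is $\Theta(D^{7/16})$, whereas the classical bound is $O(D)$.

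## 1 Introduction

Newton-type (NT) methods appeal to federated learning (FL) because they trade local computation for communication rounds. In SHED (Dal Fabbro, Dey, Rossi and Schenato, 2022), each agent occasionally computes its Hessian and then sends its eigenvalue-eigenvector pairs (EEPs) to the Master, a few per round. The eigenvalues not yet sent are replaced by the largest of them. We call the average $\bar\rho$ of these replacement values the *floor*.

The analysis of Dal Fabbro et al. gives two guarantees, which point in opposite directions. Near the solution, the contraction factor is essentially $1-\bar\lambda_n/\bar\rho$, where $\bar\lambda_n$ is the average smallest local eigenvalue. Every additional EEP improves this factor. Far from the solution, the guaranteed decrease of the cost in one round is proportional to $\bar\rho$, so every additional EEP weakens it. This second guarantee makes no use of the Lipschitz continuity of the Hessian, and one may suspect that it reflects the proof more than the algorithm.

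We show that the global guarantee can be improved, and we determine by how much. The harm done by a low floor turns out to be real. It appears even when all agents hold the same cost and the Master knows the Hessian exactly.

### 1.1 Related work

We express earlier results in terms of the parameters $\kappa$ and $D$ of the abstract.

**Upper bounds.** Newton's method with backtracking halves the gap in $O(\kappa^2)$ iterations. The textbook bounds on its damped phase are $O(\kappa^2D)$ and, through self-concordance, $O(D)$ (Nesterov and Nemirovskii, 1994; Boyd and Vandenberghe, 2004, Sections 9.5 and 9.6). The closest later work is that of Hanzely et al. (2022, 2024), who prove $O(t^{-2})$ rates for Newton directions with suitable step sizes. Their constants involve local norms, and converting them gives $O(\kappa^{3/4}D^{1/4})$. Our step-size estimate rests on the same idea.

Changing the direction by regularization gives $O(D^{1/4})$ (Nesterov and Polyak, 2006; see also Mishchenko, 2023). Regularization has been combined with outdated Hessians (Doikov et al., 2023), with distributed computation (Liu et al., 2023) and with spectral truncation (Doikov et al., 2024). The Hessian approximation used in SHED is due to Erdogdu and Montanari (2015).

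**Lower bounds and counterexamples.** The oracle lower bound of Arjevani et al. (2019) covers all deterministic second-order methods, and it is at most of order $\min\{\sqrt\kappa,D^{1/7}\}$ for the damped phase. Zhang et al. (2026) give oracle bounds for outdated Hessians. Cartis et al. (2010) show that Newton's method can be as slow as gradient descent on nonconvex costs. Mascarenhas (2007) and Jarre and Toint (2016) show that it can fail, despite a line search, without uniform strong convexity.

A badly chosen fixed preconditioner can square the condition number, so the order $\kappa^2$ is to be expected when $L$ is unrestricted. We are not aware of earlier matching bounds for Newton's method, or for SHED, when $L$ is prescribed.

### 1.2 Contribution

For $1\le r\le\kappa$ and $D>0$, define
$$\mathcal T(r,\kappa,D)=r+\min\Big\{\frac{\kappa^2}{r},\ \Big(\frac\kappa r\Big)^{3/4}D^{1/4},\ \frac{D^{7/16}}{r^{3/4}}\Big\},\qquad \Pi=\min\{\kappa,D^{1/4}\}.$$

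We prove that SHED with floor $r\mu$ halves the gap in $O(\mathcal T)$ rounds (Theorem 2). We prove a matching lower bound for $r\le\Pi^{1-\varepsilon}$, for any fixed $\varepsilon>0$ (Theorem 10), and for $r\ge\Pi$ (Remark 3). In the remaining range the two bounds differ by a factor $O(\Pi^{2\varepsilon})$. Hence lowering the floor improves the worst case until $r$ is about $\Pi$, and degrades it afterwards. The constants depend on the line search parameters, on $\varepsilon$ and on the bound on the Hessian delay.

For Newton's method with backtracking, we obtain the worst-case length of the whole damped phase (Theorem 12). It is attained already in dimension 15.

| Range | Number of iterations |
|---|---|
| $2\le D\le\kappa^4$ | $\Theta(D^{7/16})$ |
| $\kappa^4\le D\le\kappa^5$ | $\Theta(\kappa^{3/4}D^{1/4})$ |
| $\kappa^5\le D$ | $\Theta(\kappa^2\log(e+D/\kappa^5))$ |

### 1.3 Organization of the paper

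Section 2 states the problem and the idea of the construction. Section 3 proves the upper bound and treats least squares. Section 4 builds the two components of the slow cost, and Section 5 combines them. One longer proof is given in Appendix A.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $I$ is the identity matrix. Eigenvalues are listed in decreasing order. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Problem formulation

A Master and $M$ agents minimize $f=\frac1M\sum_if^{(i)}$ over $\mathbb R^n$. We use the assumption of Dal Fabbro et al. (2022).

**Assumption 1.** *Each $f^{(i)}$ is twice continuously differentiable, $\mu_iI\preceq\nabla^2f^{(i)}\preceq K_iI$ with $\mu_i>0$, and $\nabla^2f^{(i)}$ is $L_i$-Lipschitz.*

Let $\mu,K,L$ be the averages of these constants, so that they are valid for $f$. Let $\theta^*$ be the minimizer, and set
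$$g_t=\nabla f(\theta^t),\qquad \Delta_t=f(\theta^t)-f(\theta^*),\qquad \kappa=K/\mu,\qquad D=L^2\Delta_0/\mu^3 .$$
The *halving time* of a run is the first $t$ with $\Delta_t\le\Delta_0/2$.

### 2.1 SHED and the damped Newton method

Local Hessians are computed in certain rounds, called *renewals*. Round $0$ is a renewal, and $\tau(t)\le t$ denotes the latest renewal at round $t$. As in the original analysis, delays are bounded.

**Assumption 2.** *There is an integer $\ell\ge1$ such that $t-\tau(t)<\ell$ for all $t$.*

Let $(\lambda_j^{(i)},v_j^{(i)})$ be the EEPs of $\nabla^2f^{(i)}(\theta^{\tau(t)})$. Suppose agent $i$ has sent the first $q=q_t^{(i)}\le n-1$ of them. The Master forms
$$\hat H_t^{(i)}=\sum_{j\le q}(\lambda_j^{(i)}-\rho_t^{(i)})v_j^{(i)}v_j^{(i)T}+\rho_t^{(i)}I,\qquad \rho_t^{(i)}=\lambda_{q+1}^{(i)} .$$
Write $\hat H_t$ and $\bar\rho_t$ for the averages over the agents. The update is
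$$\theta^{t+1}=\theta^t-\eta_tp_t,\qquad p_t=\hat H_t^{-1}g_t,$$
where $\eta_t$ is the first number $\eta\in\{1,\beta,\beta^2,\dots\}$ that passes the Armijo test
$$f(\theta^t-\eta p_t)\le f(\theta^t)-\alpha\eta\sigma_t^2,\qquad \sigma_t^2=p_t^Tg_t. \tag{1}$$
Here $\alpha\in(0,1/2)$ and $\beta\in(0,1)$ are fixed. We count one update, including its line search, as one round.

The matrix $\hat H_t^{(i)}$ raises the small local eigenvalues to $\rho_t^{(i)}$. Therefore, with $\rho=\bar\rho_t\in[\mu,K]$,
$$\nabla^2f(\theta^{\tau(t)})\preceq\hat H_t\preceq\nabla^2f(\theta^{\tau(t)})+\rho I,\qquad \rho I\preceq\hat H_t\preceq KI. \tag{2}$$
The *damped Newton method* is the case $\ell=1$, $q_t^{(i)}=n-1$. It also satisfies (2) with $\rho=\mu$.

Rescaling the cost and the variable rescales a run, and leaves $\kappa$, $D$ and $\bar\rho_t/\mu$ unchanged. In the lower bounds it is therefore enough to control these three ratios.

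We record a convenient form of $\mathcal T$. Considering the cases $\Pi=\kappa$ and $\Pi=D^{1/4}$ separately, one finds $\mathcal T\le2r$ for $r\ge\Pi$. For $r\le\Pi$ one finds
$$\mathcal T=r+\Pi B,\qquad B=\min\Big\{\frac\kappa r,\Big(\frac{D}{r^3\Pi}\Big)^{1/4}\Big\},\qquad \Big(\frac\Pi r\Big)^{3/4}\le B\le\frac\Pi r. \tag{3}$$

### 2.2 The construction in a nutshell

A round gains about $\eta_t\sigma_t^2$. The decrement $\sigma_t^2$ can be $\Pi$ times smaller than the gap, and the step size can be as small as $1/B$. The difficulty is to sustain both effects together. Short steps tend to follow the Newton flow, along which the gradient decays exponentially.

Our cost is a sum of two functions of separate variables, which interact only through the line search. The first, the *track*, has thin regions of high curvature placed along a fractal curve. In each region the Newton direction runs almost along a level set and points to the next region. The second, the *brake*, is a function of two variables with a periodic orbit. It forces about $B$ short steps and then allows one full step. The full step moves the iterate to the next region of the track, where the pattern starts again.

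## 3 An upper bound on the number of rounds

We first bound the decrement from below. The observation behind the exponent $7/16$ is that high curvature in the direction of the minimizer cannot disappear quickly, so it forces a large slope.

**Lemma 1.** *Suppose that $\tau(t)=t$, that $\Delta_t>0$, and that (2) holds with $\rho=r\mu\in[\mu,K]$. Set $D_t=L^2\Delta_t/\mu^3$. Then*
$$\Delta_t/\sigma_t^2\le4\big(r+\min\{\kappa,D_t^{1/4}\}\big).$$

*Proof.* Let $R=\|\theta^t-\theta^*\|$, $e=(\theta^t-\theta^*)/R$, $\gamma=e^Tg_t$ and $a=e^T\nabla^2f(\theta^t)e$. Convexity gives $\gamma\ge\Delta_t/R$, and strong convexity gives $R^2\le2\Delta_t/\mu$. Hence $\gamma^2\ge\mu\Delta_t/2$. Moreover,
$$\gamma=\int_0^Re^T\nabla^2f(\theta^t-se)e\,ds\ge\int_0^R\max\{a-Ls,0\}\,ds\ge\frac a2\min\Big\{R,\frac aL\Big\},$$
so $a\le2\gamma/R+\sqrt{2L\gamma}$.

By the Cauchy–Schwarz inequality, $\gamma^2\le\sigma_t^2\,e^T\hat H_te$. By (2), $e^T\hat H_te\le\min\{K,a+\rho\}$. Combining these bounds,
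$$\frac{\Delta_t}{\sigma_t^2}\le\min\big\{2\kappa,\ 2+2^{5/4}D_t^{1/4}+2r\big\}.$$
The claim follows because $r\ge1$. ∎

**Theorem 2.** *Under the hypotheses of Lemma 1,*
$$\Delta_{t+1}\le\Big(1-\frac{c}{\mathcal T(r,\kappa,D_t)}\Big)\Delta_t,$$
*where $c$ depends only on $\alpha$ and $\beta$. Consequently, the halving time of SHED is at most $C\ell\,\sup_t\mathcal T(\bar\rho_t/\mu,\kappa,D)$.*

*Proof.* By (2), $\|p_t\|^2\le\sigma_t^2/\rho$ and $p_t^T\nabla^2f(\theta^t)p_t\le\sigma_t^2$. Thus, for $0<\eta\le1$, the difference $f(\theta^t-\eta p_t)-f(\theta^t)$ is bounded above by each of
$$-\eta\sigma_t^2+\frac{K\eta^2\sigma_t^2}{2\rho}\qquad\text{and}\qquad-\frac{\eta\sigma_t^2}{2}+\frac{L\eta^3\sigma_t^3}{6\rho^{3/2}}.$$
So (1) holds if $\eta\le\rho/K$, and also if $\eta^2\le3(1-2\alpha)\rho^{3/2}/(L\sigma_t)$. It follows that
$$\eta_t\ge c\min\Big\{1,\ \max\Big\{\frac\rho K,\frac{\rho^{3/4}}{\sqrt{L\sigma_t}}\Big\}\Big\}.$$
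Put $x=\Delta_t/\sigma_t^2$. Since $\Delta_t-\Delta_{t+1}\ge\alpha\eta_t\sigma_t^2$, we get
$$\frac{\Delta_t}{\Delta_t-\Delta_{t+1}}\le C\max\Big\{x,\ \min\Big\{\frac{x\kappa}r,\Big(\frac xr\Big)^{3/4}D_t^{1/4}\Big\}\Big\}.$$

Compute $\Pi$ and $B$ with $D_t$ in place of $D$. If $r\le\Pi$, Lemma 1 gives $x\le8\Pi$, and the right side is at most $C\Pi B$. If $r>\Pi$, then $D_t^{1/4}<r$ and $x\le8r$, and the right side is at most $Cr$. This proves the first claim.

For the second, note that no round increases the cost, that one round in every $\ell$ is a renewal, and that $\mathcal T$ is nondecreasing in $D$. ∎

**Remark 3 (least squares).** The term $r$ is needed already for quadratic costs. Give every agent the cost $\frac\mu2\theta_n^2+\frac{r\mu}2\sum_{j<n}\theta_j^2$, and start at a nonzero point of the last axis. If $q_t^{(i)}\le n-2$, then $\hat H_t=r\mu I$ and unit steps are accepted. Hence $\Delta_t=(1-1/r)^{2t}\Delta_0$, and the halving time is at least $r/4$.

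## 4 From least squares to slow strongly convex costs

This section provides the components needed for the other terms of $\mathcal T$. Both are obtained by the standard device of smoothing a maximum of local models.

Fix a smooth even probability density supported in the unit ball of $\mathbb R^d$. *Smoothing at radius $\varrho$* means convolution with its dilation to radius $\varrho$. If $\Psi$ is convex and $G$-Lipschitz, its smoothing $\tilde\Psi$ is $C^\infty$, convex and $G$-Lipschitz, and
$$\Psi\le\tilde\Psi\le\Psi+G\varrho,\qquad\|\nabla^2\tilde\Psi\|\le C_dG/\varrho,\qquad\|\nabla^3\tilde\Psi\|\le C_dG/\varrho^2. \tag{4}$$
The last two bounds follow by placing one derivative on $\Psi$ and the others on the density. Smoothing leaves an affine function unchanged and adds a constant to a quadratic one.

### 4.1 A cost with small Newton decrements

We start with a curve that stays away from itself at every scale. It is a special case of the construction of Assouad (1983).

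**Lemma 4.** *For every $S\ge1$ there is a $4$-Lipschitz map $w:\mathbb R\to\mathbb R^{12}$ with $\|w\|\le4\sqrt S$ and*
$$\|w(s)-w(s')\|^2\ge|s-s'|/16\qquad\text{whenever }1\le|s-s'|\le S.$$

*Proof.* Identify $\mathbb R^{12}$ with $\mathbb C^6$, with basis $e_0,\dots,e_5$, and set
$$w(s)=\sum_{m\ge0,\ 2^m\le S}2^{m/2}\exp(\mathrm is/2^m)\,e_{m\bmod6}.$$
The two upper bounds follow by summing geometric series.

Suppose $2^m\le|s-s'|<2^{m+1}$. Between $s$ and $s'$, term $m$ changes by at least $2\sin(1/2)\,2^{m/2}$. The other terms in the same coordinate have indices $m\pm6j$ with $j\ge1$, and each changes by at most $2\cdot8^{-j}2^{m/2}$. This coordinate therefore changes by at least
$$(2\sin(1/2)-4/7)\,2^{m/2}\ge0.38\cdot2^{m/2}\ge\tfrac14|s-s'|^{1/2}.\qquad∎$$

Fix an integer $J\ge0$ and numbers $S\ge64$ and $1\le r\le S^J$. Constants may now depend on $J$ and $\beta$. We work in units where the floor will be $1$, and set
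$$\mu=1/r,\qquad P=rS,\qquad N=\lfloor P/2\rfloor,\qquad\epsilon=\frac1{16\sqrt{J+1}},\qquad\delta=\frac{\epsilon^2}{1000}.$$
Let $r_j=\min\{S^j,r\}$ for $0\le j\le J$. For $u=(x,y_0,\dots,y_J)\in\mathbb R\times(\mathbb R^{12})^{J+1}$, define
$$h_0(u)=\frac{x^2}r+\sum_{j=0}^J\frac{\|y_j\|^2}{r_j}.$$
Then $\mu\|u\|^2\le h_0(u)\le\|u\|^2$.

**Lemma 5.** *There are points $u_0,\dots,u_{N+1}$ such that*
$$h_0(u_k)=P-k,\quad\|u_k-u_{k+1}\|^2\le\tfrac18,\quad\|\nabla h_0(u_k)\|\le3\sqrt S,\quad h_0(u_k-u_{k'})\ge\tfrac{\epsilon^2}{16}|k-k'|.$$

*Proof.* Give $u_k$ the components
$$y_{j,k}=\epsilon r_jw(k/r_j),\qquad x_k=\sqrt{r(P-k-E_k)},\qquad\text{where }E_k=\sum_j\|y_{j,k}\|^2/r_j.$$
Lemma 4 gives $E_k\le16(J+1)\epsilon^2P=P/16$. Hence $r\sqrt S/2\le x_k\le r\sqrt S$, and $h_0(u_k)=P-k$.

From $k$ to $k+1$, each $y_j$ moves by at most $4\epsilon$, so together they move by at most $1/4$. Also $|E_{k+1}-E_k|\le32(J+1)\epsilon^2\sqrt S=\sqrt S/8$. Therefore
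$$|x_k-x_{k+1}|\le\frac{r(1+\sqrt S/8)}{r\sqrt S}\le\frac14,$$
which proves the second claim.

The gradient has $x$-component at most $2\sqrt S$, and its remaining part has norm at most $\sqrt S/2$. This proves the third claim.

The intervals $[r_j,r_jS]$ cover $[1,P]$. For $k\ne k'$, choose $j$ with $r_j\le|k-k'|\le r_jS$. Lemma 4 then gives $\|y_{j,k}-y_{j,k'}\|^2/r_j\ge\epsilon^2|k-k'|/16$. ∎

Next we choose a Hessian for which the Newton step from $u_k$ ends at $u_{k+1}$. The symmetric rank-one secant formula provides one. For $0\le k\le N$, let
$$s_k=u_k-u_{k+1},\qquad d_k=\nabla h_0(u_k),\qquad a_k=d_k-s_k,\qquad H_k=I+\frac{a_ka_k^T}{a_k^Ts_k},$$
and write $\|z\|_k^2=z^TH_kz$. Expanding $h_0(u_k-s_k)$ gives $d_k^Ts_k=1+h_0(s_k)$. Hence $7/8\le a_k^Ts_k\le1$, and
$$H_ks_k=d_k,\qquad1\le\|s_k\|_k^2\le9/8,\qquad I\preceq H_k\preceq12SI. \tag{5}$$

For $k\ne k'$ we also have
$$\|z\|_k\le5|k-k'|\,\|z\|_{k'},\qquad\|u_{k'}-u_k\|_k\le2|k-k'|+2h_0(u_{k'}-u_k). \tag{6}$$
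Both bounds start from $\|z\|_k\le\|z\|+\sqrt{8/7}\,|a_k^Tz|$. For the first, use $|a_{k'}^Tz|\le\|z\|_{k'}$ and $\|a_k-a_{k'}\|\le2\|u_k-u_{k'}\|+1\le2|k-k'|$. For the second, use $\|u_{k'}-u_k\|\le|k-k'|/2$ and the identity
$$d_k^T(u_{k'}-u_k)=k-k'-h_0(u_{k'}-u_k).$$

We now show that a single convex function has all these gradients and Hessians. Let $\mathcal C_k=\{u:\|u-u_k\|_k\le\delta/2\}$.

**Lemma 6 (the track).** *There is a $C^\infty$ function $h$ such that $h-\frac\mu2\|\cdot\|^2$ is convex and $C\sqrt S$-Lipschitz, $\|\nabla^2h\|\le CS$ and $\|\nabla^3h\|\le CS^{3/2}$. Moreover, for $0\le k\le N$ and $u\in\mathcal C_k$,*
$$h(u)=P-k+c_k+d_k^T(u-u_k)+\tfrac12\|u-u_k\|_k^2, \tag{7}$$
*with constants $0\le c_k\le\delta^2$.*

*Proof.* Let $\chi(s)=s^2/2$ for $0\le s\le\delta$, and $\chi(s)=\delta s-\delta^2/2$ for $s\ge\delta$. Define
$$Q_k(u_k+z)=h_0(u_k)+d_k^Tz+\frac\mu2\|z\|^2+\chi\Big(\sqrt{z^T(H_k-\mu I)z}\Big).$$
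The last term is convex and lies between $0$ and $\delta\|z\|_k$. Since $\|\mu u_k\|\le\sqrt S$, the function $Q_k-\frac\mu2\|\cdot\|^2$ is convex and $C\sqrt S$-Lipschitz.

We claim that $Q_{k'}$ is the largest of these functions at $u=u_{k'}+z$ whenever $\|z\|_{k'}\le\delta$. Let $h_1=h_0-\frac\mu2\|\cdot\|^2$, so that $h_0/2\le h_1\le\|\cdot\|^2$. The first three terms of $Q_k(u)$ add up to $h_0(u)-h_1(u-u_k)$. In particular,
$$Q_{k'}(u)\ge h_0(u)-\delta^2.$$
For $k\ne k'$, put $m=|k-k'|$ and $E=h_0(u_{k'}-u_k)$. Since $h_1$ is a nonnegative quadratic form,
$$h_1(u-u_k)\ge\tfrac12h_1(u_{k'}-u_k)-h_1(z)\ge E/4-\delta^2.$$
Together with (6), this gives
$$Q_k(u)\le h_0(u)-E/4+\delta^2+\delta(2m+2E+5m\delta).$$
By Lemma 5, $m\le16E/\epsilon^2$. Therefore
$$Q_{k'}(u)-Q_k(u)\ge\frac E4-\delta(2E+9m)\ge E\Big(\frac14-2\delta-\frac{144\,\delta}{\epsilon^2}\Big)>0,$$
which proves the claim.

Let $h$ be the smoothing of $\max_kQ_k$ at radius $\varrho=\delta/(2\sqrt{12S})$. The global bounds follow from (4), applied to $\max_kQ_k-\frac\mu2\|\cdot\|^2$. By (5), the ball of radius $\varrho$ about a point of $\mathcal C_k$ lies in $\{\|u-u_k\|_k\le\delta\}$. There the maximum equals $Q_k$, which is quadratic with Hessian $H_k$. This gives (7). ∎

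The next lemma describes one step on the track, possibly taken with an outdated Hessian.

**Lemma 7.** *Let $0\le k<N$ and $u\in\mathcal C_k$. Let $\hat H$ be $H_k$ or, if $k\ge1$, $H_{k-1}$. Put $p=\hat H^{-1}\nabla h(u)$ and $\sigma^2=p^T\nabla h(u)$.*

1. *We have $1/50\le\sigma^2\le32$ and $\|p\|_k\le29$.*
2. *If $0<\eta\le1/50$ and $u-\eta p\in\mathcal C_k$, then $h(u-\eta p)\le h(u)-\frac34\eta\sigma^2$.*
3. *If $\hat H=H_k$, then $u-p=u_{k+1}$ and $h(u-p)\le h(u)-\frac34\sigma^2$.*

*Proof.* Let $e=u-u_{k+1}$. By (5) and (7), $\nabla h(u)=H_ke$ and $1/2\le\|e\|_k^2\le5/4$. By (6), $H_k/25\preceq\hat H\preceq25H_k$. Thus $\|e\|_k^2/25\le\sigma^2\le25\|e\|_k^2$ and $\|p\|_k^2\le25\sigma^2$. This proves 1.

In case 2, the change in $h$ equals $-\eta\sigma^2+\frac12\eta^2\|p\|_k^2$, which is at most $-\frac34\eta\sigma^2$.

In case 3, $p=e$ and $\sigma^2\le5/4$. Formula (7) gives $h(u)\ge P-k-\delta$ and $h(u_{k+1})\le P-k-1+\delta^2$. The decrease is therefore at least $1-2\delta\ge15/16\ge\frac34\sigma^2$. ∎

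### 4.2 A cost that controls the backtracking line search

Fix an integer $b\ge1$, and let $\eta$ be the largest power of $\beta$ not exceeding $\delta/(60b)$. Define points of $\mathbb R^2$ and step sizes by
$$\xi_j=\big((1-\eta)^j,\ (-1)^j\eta\big)\quad(0\le j\le b),\qquad\xi_{b+1}=\xi_0,$$
$$\bar\eta_j=\eta\quad(0\le j<b),\qquad\bar\eta_b=1.$$

**Lemma 8 (the brake).** *There is a $C^\infty$ function $\phi$ on $\mathbb R^2$ such that $\phi-\frac12\|\cdot\|^2$ is nonnegative, convex and $C$-Lipschitz, $\|\nabla^2\phi\|\le Cb$ and $\|\nabla^3\phi\|\le Cb^2$. Moreover, for $0\le j\le b$:*

1. *$\nabla^2\phi(\xi_j)=I$, $\|\nabla\phi(\xi_j)\|^2\le5$ and $\phi(\xi_j)\le1$.*
2. *$\xi_j-\bar\eta_j\nabla\phi(\xi_j)=\xi_{j+1}$ and $\phi(\xi_{j+1})\le\phi(\xi_j)+\bar\eta_j$.*
3. *If $j<b$ and $\eta/\beta\le\eta'\le1$, then $\phi(\xi_j-\eta'\nabla\phi(\xi_j))\ge\phi(\xi_j)+29000\,\eta'$.*

*Proof.* Write $\xi=(y,v)$ and $y_j=(1-\eta)^j$. Let $\bar y=(y_{b-1}+y_b)/2$ and $W=15000/(1-\beta)$. Set
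$$\Psi(y,v)=\max\big\{(2-\eta)|v|,\ \ (2-\eta)\eta+\bar y-y-\eta v,\ \ W(|v|-\eta)\big\}.$$
This is a maximum of five affine functions, each $W$-Lipschitz.

We have $\eta/2\le y_{b-1}-y_b\le\eta$. So at $\xi_j$ with $j<b$ the largest piece is $(2-\eta)(-1)^jv$, and at $\xi_b$ it is the middle one. In both cases it exceeds every other piece by at least $\eta/4-\eta^2\ge\eta/8$.

Let $\tilde\Psi$ be the smoothing of $\Psi$ at radius $\eta/(32W)$, and let $\phi=\frac12\|\cdot\|^2+\tilde\Psi$. The global bounds follow from (4), since $1/\eta\le Cb$. Near each $\xi_j$, the function $\tilde\Psi$ equals the largest affine piece. Hence $\nabla^2\phi(\xi_j)=I$, and
$$\nabla\phi(\xi_j)=(y_j,\ 2(-1)^j)\quad(j<b),\qquad\nabla\phi(\xi_b)=\xi_b-\xi_0.$$
The value $\Psi(\xi_j)$ equals $(2-\eta)\eta$ for $j<b$, and exceeds this by at most $\eta$ for $j=b$. The norms $\|\xi_0\|,\dots,\|\xi_b\|$ decrease. Claims 1 and 2 follow.

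At the trial point of claim 3, $|v|=2\eta'-\eta$. Therefore $\tilde\Psi\ge2W(\eta'-\eta)\ge30000\,\eta'$ there, while $\tilde\Psi(\xi_j)\le2\eta'$. The quadratic part of $\phi$ decreases by at most $\eta'$. This proves 3. ∎

## 5 The worst case in federated learning with convex cost

We now give every agent the same cost,
$$f(u,\xi)=h(u)+\nu^2\phi(\xi/\nu),\qquad\nu=1/30, \tag{8}$$
and start from $\theta^0=(u_0,\nu\xi_0)$. The dimension is $12J+15$. In a larger dimension, we add half the square of each extra coordinate and start that coordinate at zero.

**Proposition 9.** *The cost (8) satisfies Assumption 1 with*
$$\mu=1/r,\qquad K\le C(S+b),\qquad L\le C(S^{3/2}+b^2),$$
*and $P/2-2\le\Delta_0\le5P$. Consider any run of SHED with $\ell\le b+1$ and $1\le q_t^{(i)}\le n-1$. Then $\theta^{k(b+1)}=(u_k,\nu\xi_0)$ for $0\le k\le N$, and $\bar\rho_t=1$ for $t\le N(b+1)$. The halving time exceeds $bP/10$.*

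*Proof.* The values of $\mu$, $K$ and $L$ come from Lemmas 6 and 8. We prove by induction that, in round $t=k(b+1)+j\le N(b+1)$ with $0\le j\le b$,
$$\theta^t=(u,\nu\xi_j)\qquad\text{with}\qquad\|u-u_k\|_k\le29j\eta. \tag{9}$$
This holds for $t=0$. Since $29b\eta<\delta/2$, it implies $u\in\mathcal C_k$. Assume (9) up to a round $t<N(b+1)$.

*The matrix in use.* At a point of the form (9), the Hessian is $\operatorname{diag}(H_k,I)$. This is the identity plus a positive semidefinite matrix of rank one. An agent that has sent at least one of its EEPs therefore has floor $1$, and the Master recovers the matrix exactly. Since $t-\tau(t)\le b$, we have $\hat H_t=\operatorname{diag}(\hat H,I)$ with $\hat H$ as in Lemma 7, and $\hat H=H_k$ when $j=b$. With $p$ and $\sigma$ as in that lemma,
$$p_t=(p,\ \nu\nabla\phi(\xi_j)),\qquad\sigma_t^2\le\sigma^2+5\nu^2.$$

*Longer steps are rejected.* Let $j<b$ and $\eta/\beta\le\eta'\le1$. By convexity, a step of size $\eta'$ lowers $h$ by at most $\eta'\sigma^2\le32\eta'$. By Lemma 8, it raises the second term of (8) by at least $29000\nu^2\eta'>32\eta'$. The cost increases, so (1) fails.

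*The step $\bar\eta_j$ is accepted.* If $j<b$, then $\|u-\eta p-u_k\|_k\le29(j+1)\eta$, and part 2 of Lemma 7 applies. If $j=b$, part 3 applies. In both cases, by Lemma 8,
$$f(\theta^t-\bar\eta_jp_t)-f(\theta^t)\le\bar\eta_j\big(-\tfrac34\sigma^2+\nu^2\big)\le-\tfrac12\bar\eta_j(\sigma^2+5\nu^2).$$
The last step uses $\sigma^2\ge1/50\ge14\nu^2$. Hence (1) holds, so $\eta_t=\bar\eta_j$, and (9) holds in round $t+1$.

*The gap.* By (7), the total decrease after $k(b+1)$ rounds lies in $[k-1,k+1]$. Taking $k=N$ gives $\Delta_0\ge P/2-2$. Strong convexity of $h$ gives $\Delta_0\le\|d_0\|^2/(2\mu)+1\le5P$. For $k=\lfloor P/8\rfloor\ge P/10$, the decrease is at most $P/8+1<\Delta_0/2$. The cost never increases, so the halving time exceeds $bP/10$. ∎

It remains to choose $S$ and $b$.

**Theorem 10.** *Fix $\beta$, $\ell$ and $\varepsilon\in(0,1]$. There is $c>0$ with the following property. Let $M\ge1$ and $n\ge12\lceil2/\varepsilon\rceil-9$. Let $\mu,K,L,\Delta_0>0$ and $r$ satisfy $\kappa,D\ge1$ and $1\le r\le\Pi^{1-\varepsilon}$. Then there are a $C^\infty$ cost, common to all agents, and a starting point with these parameters such that every run of SHED satisfying Assumption 2 and $1\le q_t^{(i)}\le n-1$ has*
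$$\bar\rho_t=r\mu\quad\text{and}\quad\Delta_t>\Delta_0/2\qquad\text{for all }t<c\,\mathcal T(r,\kappa,D).$$

*Proof.* Let $J=\lceil2/\varepsilon\rceil-2$, so that $n\ge12J+15$. By Proposition 9, the cost (8) has condition number at most $Cr(S+b)$. Its value of $L^2\Delta_0/\mu^3$ is at most $Cr^4S(S^3+b^4)$.

With $B$ as in (3) and a small constant $c_1$, take
$$S=c_1\Pi/r,\qquad b=\lfloor c_1B\rfloor.$$
Then $r(S+b)\le2c_1\kappa$, $r^4S^4\le c_1^4D$ and $r^4Sb^4\le c_1^5D$. So the two ratios are at most $\kappa$ and $D$. After rescaling to the prescribed $\mu$ and $\Delta_0$, the prescribed $K$ and $L$ are valid constants.

Suppose that $\Pi/r$ exceeds a sufficiently large constant. Then $S\ge64$, and $b\ge\ell$ by (3). Moreover $S\ge(\Pi/r)^{1/2}\ge\Pi^{\varepsilon/2}$, so $S^J\ge\Pi^{1-\varepsilon}\ge r$. Proposition 9 applies, and gives the conclusion for at least $brS/10\ge c\,\Pi B\ge c\,\mathcal T/2$ rounds.

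Otherwise $\Pi^\varepsilon\le\Pi/r$ is bounded, and so is $\mathcal T$ by (3). For small $c$ the claim then concerns only $t=0$, and the cost $\frac{r\mu}2\|\theta\|^2$ satisfies it. ∎

The same cost works for all renewal rules and all increments, including adaptive and random ones. For $r=1$ we may take $\varepsilon=1$ and $n=15$. The Fibonacci and gradient-norm rules of Dal Fabbro et al. both force a renewal after about $n$ rounds, so they are covered. In the slow rounds we have $\bar\rho_t=\bar\lambda_{n,t}$. The local contraction factor $1-\bar\lambda_{n,t}/\bar\rho_t$ is thus zero in every one of them.

**Corollary 11.** *For every $\kappa\ge1$ and every fixed $\ell$, there is a cost on $\mathbb R^{15}$, with condition number at most $\kappa$, on which SHED has halving time $\Omega(\kappa^2)$ if all $q_t^{(i)}\ge1$, and $O(\kappa)$ if all $q_t^{(i)}=0$.*

*Proof.* The first claim is Theorem 10 with $r=1$ and $D=\kappa^5$. If no EEP is sent, then $\hat H_t=\bar\rho_tI$ and $\eta_t\ge\beta\bar\rho_t/K$. Each round then gains at least $\alpha\beta\|g_t\|^2/K\ge2\alpha\beta\Delta_t/\kappa$. ∎

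### 5.1 The length of the damped phase of Newton's method

Once $\Delta_t\le\mu^3/L^2$, the self-concordant analysis shows that Newton's method needs only a constant number of further iterations before it converges quadratically (Boyd and Vandenberghe, 2004, Section 9.6). We therefore call the first such $t$ the *length of the damped phase*.

**Theorem 12.** *Fix $\alpha$ and $\beta$. There is $\kappa_0$ such that, for $n\ge15$, $\kappa\ge\kappa_0$ and $D\ge2$, the worst-case length of the damped phase of the damped Newton method is*
$$\Theta\Big(\min\big\{D^{7/16},\ \kappa^{3/4}D^{1/4},\ \kappa^2\log(e+D/\kappa^5)\big\}\Big).$$
*The constants depend only on $\alpha$ and $\beta$.*

*Proof.* By Theorem 2 with $r=1$, the length is at most
$$C\sum_{0\le j\le\log_2D}\mathcal T(1,\kappa,2^{-j}D).$$
Each term with $2^{-j}D>\kappa^5$ is $O(\kappa^2)$. In the remaining terms, $\mathcal T-1$ is at least $1$ and shrinks by a factor of at least $2^{1/4}$ from one term to the next. Summing gives the upper bound.

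Since $D\ge2$, the damped phase lasts at least as long as the halving time. Theorem 10 with $r=\ell=\varepsilon=1$ thus gives the lower bound whenever $D/\kappa^5$ is bounded by a constant. For larger $D$ we nest rescaled copies of (8), as shown in Appendix A. ∎

## 6 Conclusions

In this work, we have found the exponents that govern the global convergence of SHED under its original assumptions. The guarantee of order $\kappa^2/r$ rounds per halving can be improved when the Hessian varies slowly enough, and its exponents are sharp otherwise. Far from the solution, the best worst-case floor is about $\mu\min\{\kappa,D^{1/4}\}$. This supports keeping the floor large in the early rounds, as regularized Newton methods do, even when bandwidth would allow more EEPs.

Several questions remain open. We have not determined the sharp dependence on the delay $\ell$, or removed the factor $\Pi^{2\varepsilon}$ in the range $\Pi^{1-\varepsilon}<r<\Pi$. Our lower bounds use backtracking and do not cover exact line search. Finally, our costs are not generalized linear models, for which better bounds may hold.

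## Appendix A.

### Proof of the lower bound in Theorem 12 for large $D/\kappa^5$

Take $r=1$, $J=0$ and $b=S$, where $S$ is an integer larger than a constant depending on $\alpha$ and $\beta$. Then $\mu=1$, $P=S$, $h_0=\|\cdot\|^2$, and $S/2\le\|u_k\|^2\le S$ for $k\le N$.

**An exit from the track.** In the definition of the last piece $Q_N$, replace $H_N$ by $I+u_Nu_N^T/\|u_N\|^2$. Keep the original norm $\|\cdot\|_N$. The $\chi$-term of $Q_N$ still lies in $[0,\delta\|z\|_N]$, and it is still quadratic for $\|z\|_N\le\delta$. Thus the proof of Lemma 6 is unchanged, except that the Hessian on $\mathcal C_N$ is the new matrix.

Let $f$ be the resulting cost (8). As in Proposition 9, Newton's method reaches $\theta^T=(u_N,\nu\xi_0)$ at time $T=N(b+1)$. The next direction is $(u_N,\nu(1,2))$, and $\sigma_T^2=2\|u_N\|^2+5\nu^2$. A full step would end at
$$\theta^\dagger=(0,\ \nu(0,\eta-2)),\qquad\|\theta^\dagger\|\le1.$$

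For any function $F$, write $F^\circ=F-\frac12\|\cdot\|^2$. We have
$$0\le Q_k^\circ(u)-\big(u_k^Tu-\tfrac12\|u_k\|^2\big)\le\delta\sqrt{12S}\,\|u-u_k\|.$$
Smoothing adds a number between $0$ and a constant. The brake contributes a nonnegative amount to $f^\circ$, which is bounded by a constant at $\theta^\dagger$. Hence, for large $S$,
$$f^\circ(\theta^t)\ge S/5\ \text{ and }\ \|\theta^t\|^2\le2S\quad(0\le t\le T),\qquad f^\circ(\theta^\dagger)\le-S/5. \tag{10}$$

**Nesting.** Fix a smooth convex function $\psi$ with $\psi(x)=\max\{x,0\}$ for $|x|\ge1$. With $\lambda=S/100$, set
$$\operatorname{smax}(a,a')=a+\lambda\,\psi\big((a'-a)/\lambda\big).$$
This lies between $\max\{a,a'\}$ and $\max\{a,a'\}+\lambda$, and equals the maximum when $|a-a'|\ge\lambda$. Applied to two functions, it preserves convexity and a common Lipschitz constant, and it commutes with adding the same function to both.

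Define $F_0$ by
$$F_0^\circ=\operatorname{smax}(f^\circ,\omega),\qquad\omega(\theta)=\tfrac14\sqrt S\sqrt{S+\|\theta\|^2}-S/2.$$
The function $F_0^\circ$ is convex and $A\sqrt S$-Lipschitz for a constant $A$. By (10), $F_0=f$ near $\theta^0,\dots,\theta^T$. Moreover,
$$F_0^\circ(\theta^\dagger)\le-S/6,\qquad F_0^\circ(\theta)\ge\sqrt S\,\|\theta\|/8\quad\text{for }\|\theta\|\ge4\sqrt S. \tag{11}$$
Let $\gamma=1/(200(A+2))$, and define recursively
$$\tilde F_m(\theta)=\gamma^2\Big[F_m\Big(\theta^0+\frac{\theta-\theta^\dagger}\gamma\Big)-F_m(\theta^0)\Big],\qquad F_{m+1}=\operatorname{smax}(F_0,\tilde F_m).$$

Suppose that $F_m^\circ$ is convex and $A\sqrt S$-Lipschitz. Then $\tilde F_m^\circ$ is convex. Its gradient is $\gamma\theta^0-\theta^\dagger+\gamma\nabla F_m^\circ$, with the last term evaluated at the rescaled point, and this has norm at most $\sqrt S/100$ for large $S$. The hypothesis therefore passes to $F_{m+1}^\circ$. Since $\tilde F_m(\theta^\dagger)=0$, we also get
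$$|\tilde F_m^\circ(\theta)|\le1+\sqrt S\,\|\theta-\theta^\dagger\|/100.$$
Comparing this bound with (10) and (11) gives two facts for every $m\ge0$:

- **(a)** $F_{m+1}=F_0$ near $\theta^0,\dots,\theta^T$ and on $\{\|\theta\|\ge4\sqrt S\}$.
- **(b)** $F_{m+1}=\tilde F_m$ on the ball $\mathcal B$ of radius $10\gamma\sqrt S$ about $\theta^\dagger$. Indeed, on $\mathcal B$ we have $F_0^\circ\le-S/6+10\gamma AS\le-S/10$ and $\tilde F_m^\circ\ge-S/50$.

**Regularity.** By the chain rule, $F_0$ and $F_1$ have second derivatives bounded by $CS$ and third derivatives bounded by $CS^2$. Outside $\mathcal B$, the argument of $F_m$ in $\tilde F_m$ has norm at least $4\sqrt S$. By (a), $F_{m+1}=F_1$ there. Inside $\mathcal B$ we use (b). Induction gives
$$I\preceq\nabla^2F_m\preceq CS\,I,\qquad\|\nabla^3F_m\|\le CS^2\gamma^{-m},$$
with $C$ independent of $m$. Also $\|\nabla F_m(\theta^0)\|\le2\sqrt S+1$. By strong convexity, the initial gap is at most $5S$, and every Newton iterate for $F_m$ lies within $5\sqrt S$ of $\theta^0$.

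**The run.** The function $F_{m+1}$ is at least $f$ everywhere, and equals $f$ near $\theta^0,\dots,\theta^T$. Rejected trial steps therefore remain rejected, and accepted ones remain accepted. So the first $T$ iterations are unchanged.

The full step to $\theta^\dagger$ passes (1) for large $S$, because
$$F_{m+1}(\theta^T)-F_{m+1}(\theta^\dagger)\ge\|u_N\|^2\ge\alpha(2\|u_N\|^2+5\nu^2).$$
From then on, the run is the rescaled run on $F_m$. Indeed, the rescaled iterates lie in the interior of $\mathcal B$, where (b) holds, and $F_{m+1}\ge\tilde F_m$ everywhere.

By induction, the run on $F_m$ spends $m(T+1)\ge mS^2/3$ iterations before it starts the innermost copy. At that time its gap is still at least $\gamma^{2m}(S/2-2)$, which is at least $\gamma^{2m}/20$ times the initial gap.

**Parameters.** Take $S=\lfloor c\kappa\rfloor$ with $c$ small, so that the condition number of $F_m$ is at most $\kappa$. This $S$ is large enough when $\kappa\ge\kappa_0$. The value of $L^2\Delta_0/\mu^3$ for $F_m$ is at most $C_1\kappa^5\gamma^{-2m}$, where we may assume $C_1>20$.

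Let $m$ be the largest integer with $C_1\kappa^5\gamma^{-2m}\le D$. If $D/\kappa^5$ exceeds a suitable constant, then $m\ge c\log(e+D/\kappa^5)$. Rescale $F_m$ to the prescribed $\mu$ and $\Delta_0$. After $m(T+1)$ iterations the gap still exceeds $\Delta_0/D=\mu^3/L^2$. The damped phase therefore lasts at least $c\kappa^2\log(e+D/\kappa^5)$ iterations. ∎

## References

Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, 2019.

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, 1983.

S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

C. Cartis, N. I. M. Gould and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 2010.

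N. Dal Fabbro, S. Dey, M. Rossi and L. Schenato. SHED: A Newton-type algorithm for federated learning based on incremental Hessian eigenvector sharing. arXiv:2202.05800, 2022.

N. Doikov, E. M. Chayti and M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.

N. Doikov, S. U. Stich and M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. *ICML*, 2024.

M. A. Erdogdu and A. Montanari. Convergence rates of sub-sampled Newton methods. *NeurIPS*, 2015.

S. Hanzely, D. Kamzolov, D. Pasechnyuk, A. Gasnikov, P. Richtárik and M. Takáč. A damped Newton method achieves global $O(1/k^2)$ and local quadratic convergence rate. *NeurIPS*, 2022.

S. Hanzely, F. Abdukhakimov and M. Takáč. Newton method revisited: global convergence rates up to $O(k^{-3})$ for stepsize schedules and linesearch procedures. Preprint, 2024.

F. Jarre and Ph. L. Toint. Simple examples for the failure of Newton's method with line search for strictly convex minimization. *Mathematical Programming*, 2016.

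C. Liu, L. Chen, L. Luo and J. C. S. Lui. Communication efficient distributed Newton method with fast convergence rates. *KDD*, 2023.

W. F. Mascarenhas. On the divergence of line search methods. *Computational and Applied Mathematics*, 2007.

K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. *SIAM Journal on Optimization*, 2023.

Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 2006.

X. Zhang, L. Chen, C. Liu and J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.
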